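# Fermionic replica field theories at real replica number: unitary models on finite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermionic replicas turn non-Hermitean disordered systems into integrals over products of unitary groups, whose ranks are proportional to the replica number. We define such integrals for every real positive replica number, on any finite graph, without using integrability. For weights generated by finitely many fermionic modes, interacting or not, invariance of the Haar measure becomes a linear differential equation with the replica number as a parameter. We prove that it has exactly one continuous normalised solution with the symmetry and homogeneity of the weights, and that this solution is the correct disorder average. For ferromagnetic quadratic actions, the lattice principal chiral model among them, the solution has a limit which is independent of the determinantal regularisation and real analytic in the replica number. Its replica limit gives all microscopic eigenvalue correlations, at the centre of the spectrum, of weakly coupled Ginibre matrices on the graph.

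## I. Introduction

***Where unitary integrals come from.***—Let $G$ belong to the Ginibre Unitary Ensemble ${\rm GinUE}_N$, so that its entries are independent standard complex Gaussians. Its spectral correlations are encoded in the moments $\mathbb E\prod_{a=1}^k|\det(G-z_a)|^{2s}$ near $s=0$. When $s=n$ is a positive integer, the normalised moment tends as $N\to\infty$ to [1,2]

$$
\int_{U(kn)}\exp{\rm tr}\,(U^\dagger\bar z\,Uz)\,dU,\qquad z={\rm diag}(z_1,\dots,z_k)\otimes 1_n. \tag{1}
$$

An extended system has one unitary matrix per site and a coupling ${\rm tr}\,U_y^\dagger U_x$ on each bond. The replica method asks for the behaviour of these integrals as $n\to0$.

***What is missing between the integers.***—There is no unitary group of fractional rank, and many analytic functions interpolate a given sequence. This ambiguity underlies the critiques of the method [3,4] and Parisi's call for a geometry of replica spaces [5]. Interpolating term by term does not resolve it. For $k=2$, the coefficient of $|z_1-z_2|^4$ in the logarithm of (1) is $n^2/[8(4n^2-1)]$, which has a pole between $n=1$ and $n=0$.

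***Earlier approaches.***—Kamenev and Mézard [6] continued a saddle point expansion. Kanzieper [7,8] instead derived Painlevé equations that contain $n$ as a parameter, and selected their solutions near $n=0$ by regularity arguments. In Ref. [8] he justified this for the finite-$N$ Ginibre density of states and conjectured it for (1) with $k=2$. He left uniqueness aside, and named as further goals extended systems and interacting ones, to be treated without the bosonic input used in Ref. [9].

Later, Deaño and Simm [2] treated two merging points with one non-integer exponent. Fractional moments at well separated points [10] and local statistics of Gaussian block band matrices [11] have been obtained directly from the random matrices. Deligne categories give an algebraic meaning to symmetries of non-integer rank [12], but the Haar moments they produce are the rational functions whose poles we met above. In recent replica calculations, the continuation in $n$ and its interchange with $N\to\infty$ are still listed as the unjustified step [13].

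***An equation that needs no integrability.***—We keep Kanzieper's idea of an equation with $n$ as a parameter, and replace the Painlevé equation by the Ward identity $\int\Delta_Uw\,dU=0$. This identity is available on every graph and in the presence of interactions. Theorem 1 shows that it determines the integral at every real $n>0$, for weights generated by finitely many fermionic modes. Theorem 2 passes to ferromagnetic exponential actions. Theorem 3 proves that the resulting replica limit is correct for coupled Ginibre matrices near the origin.

Several ingredients are borrowed. The Ward identity is closed by skew Howe duality [14]. At integer $n$, formula (6) below is Zirnbauer's colour–flavour transformation [15]; as a function on a symmetric space, it is a Poisson transform [16]. The ensembles (7) are Pickrell's [17], and their relation to the Bessel process is known [18].

Section II contains the definitions and the theorems. The proofs occupy Sec. III, and their scope is discussed in Sec. IV. Two technical steps are deferred to Appendices A and B.

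## II. Unitary replica integrals: Definitions and basic results

***Preliminaries.***—Let $\Lambda$ be a finite set of sites, with $k_x\ge1$ flavours at site $x$. Put $V=\bigoplus_x\mathbb C^{k_x}$ and $K=\dim V$. The group $\mathcal U_n=\prod_xU(k_xn)$ acts block diagonally on $V\otimes\mathbb C^n$. Operators are extended by the identity to tensor factors on which they do not act. Haar measures have mass one. We write $n$ for an integer replica number and $s$ for a real one.

***Weights generated by fermions.***—Give each flavour $2N$ orbitals, and let $\mathcal F=\bigwedge^{KN}(V\otimes\mathbb C^{2N})$ be the half-filled Fock space. In the unit vector $\Omega\in\mathcal F$, the first $N$ orbitals of every flavour are filled.

For $v\in\mathcal F$, let $v^{\wedge n}$ be the state with a copy of $v$ in each of $n$ replicas. Let $\hat U$ be the operator induced on such states by $U\in\mathcal U_n$, multiplied by $\prod_x(\det U_x)^{-N}$. Define

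$$
w_v(U)=\langle v^{\wedge n},\hat Uv^{\wedge n}\rangle,\qquad \mathcal Z_n(v)=\int_{\mathcal U_n}w_v(U)\,dU. \tag{2}
$$

For an operator $A$ on $V\otimes\mathbb C^N$, let $v_A=\bigwedge_m(e_m\oplus Ae_m)$ be the Slater determinant of its graph, where $e_m$ runs through the standard basis. Then $v_0=\Omega$ and

$$
w_{v_A}(U)=\det(1+U^\dagger A^\dagger UA). \tag{3}
$$

***The Ward identity.***—An element $g\in\prod_xGL(2N,\mathbb C)$ acts on the orbitals. We let it act on $\mathcal F$ by the induced operator times $\prod_x|\det g_x|^{-k_x/2}$. The subgroup $\mathcal K=\prod_xU(2N)$ leaves the weights (2) unchanged. Choose a Hilbert–Schmidt orthonormal basis $\{\tau_\alpha\}$ of the space of $\Lambda$-tuples of Hermitean $2N\times2N$ matrices, and put

$$
\mathcal Lu(v)=\sum_\alpha\frac{d^2}{dt^2}\,u(e^{t\tau_\alpha/2}v)\Big|_{t=0},\qquad
c_s=\sum_xNk_xs\Big(N+\frac{k_xs}2\Big). \tag{4}
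$$

We shall see that the Laplacian of $\mathcal U_n$ acts on the weights by

$$
\Delta_Uw_v(U)=(\mathcal L-c_n)\,w_v(U). \tag{5}
$$

The Ward identity therefore reads $\mathcal L\mathcal Z_n=c_n\mathcal Z_n$, and the rank enters it only as a parameter.

**Theorem 1.** *For each real $s>0$ there is exactly one continuous function $u$ on $\mathcal F$ such that*

*(a) $u(\Omega)=1$, and $u(\zeta\kappa v)=|\zeta|^{2s}u(v)$ for $\zeta\in\mathbb C$ and $\kappa\in\mathcal K$;*

*(b) $g\mapsto u(gv)$ is of class $C^2$ for every $v$, and $\mathcal Lu=c_su$.*

*It equals the Haar integral (2) when $s=n$, and for all $s$ it is*

$$
\mathcal Z_s(v)=\prod_xd_N(k_xs)\int_{\mathcal K}|\langle\Omega,\kappa v\rangle|^{2s}d\kappa,\qquad
d_N(\nu)=\prod_{i,j=1}^N\frac{\nu+i+j-1}{i+j-1}. \tag{6}
$$

*Moreover, $\mathcal Z_s(v)^{1/s}$ is nonincreasing in $s$, and $\mathcal Z_s(v)\le\|v\|^{2s}$ for every Slater determinant $v$.*

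The last statements are coherent state inequalities of the Wehrl type (compare Ref. [19] for $SU(2)$). We include them for their consequences here and claim no priority for them.

To read (6) as a disorder average, note that $\kappa\Omega$ is almost surely proportional to $v_{Y^\dagger}$ with $Y=\bigoplus_x1_{k_x}\otimes Y_x$. The $Y_x$ are independent matrices from the spherical ensemble, with density proportional to $\det(1+Y_xY_x^\dagger)^{-2N}$. Also $\|v_{Y^\dagger}\|^2=\prod_x\det(1+Y_xY_x^\dagger)^{k_x}$. Fixing the constant at $v=\Omega$, we obtain

$$
\mathcal Z_s(v)=\mathbb E\,|\langle v_{Y^\dagger},v\rangle|^{2s},\qquad
Y_x\sim\det(1+Y_xY_x^\dagger)^{-2N-\nu_x}dY_x, \tag{7}
$$

with $\nu_x=k_xs$. For $v=v_A$ the overlap is $\det(1+AY)$. For general $v$ it is an arbitrary linear combination of minors of $Y$. This covers every Grassmann integral $\int d\bar\psi\,d\psi\,\exp[\bar\psi Y\psi+\mathcal V(\bar\psi,\psi)]$, whatever the interaction $\mathcal V$.

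***Exponential actions.***—Take finitely many directed edges $\ell=(x_\ell,y_\ell)$, loops and repetitions allowed. Attach to each a complex $k_{x_\ell}\times k_{y_\ell}$ matrix $M_\ell$, regarded also as an operator on $V$. We call

$$
S(U)=\sum_\ell{\rm tr}\,\big(U_{y_\ell}^\dagger M_\ell^\dagger U_{x_\ell}M_\ell\big) \tag{8}
$$

a *ferromagnetic action*. A *regularisation* of it is a sequence of operators $A$ on $V\otimes\mathbb C^N$, with $N\to\infty$ and $N\times N$ blocks $A_{ab}$, such that

$$
\|A\|\to0,\qquad {\rm tr}\,(A_{ab}A_{a'b'}^\dagger)\to\sum_\ell(M_\ell)_{ab}\overline{(M_\ell)_{a'b'}}. \tag{9}
$$

The second condition is required whenever the flavours $a,a'$ share a site and $b,b'$ share a site. Since $\ln w_{v_A}={\rm tr}\,(U^\dagger A^\dagger UA)+O(n\|A\|^2\|A\|_{HS}^2)$, we have $w_{v_A}\to e^S$ uniformly on each $\mathcal U_n$. One regularisation is

$$
A=\bigoplus_\ell m^{-1/2}M_\ell\otimes1_m,\qquad
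w_{v_A}=\prod_\ell\det\Big(1+\frac1mU_{y_\ell}^\dagger M_\ell^\dagger U_{x_\ell}M_\ell\Big)^m, \tag{10}
$$

in which each edge has $m$ orbitals of its own.

The *Bessel process* of index $\nu$ is the determinantal process on $(0,\infty)$ with kernel $\int_0^1J_\nu(2\sqrt{\lambda t})J_\nu(2\sqrt{\lambda't})\,dt$. Take independent such processes $\lambda_{x,1}<\lambda_{x,2}<\cdots$ of indices $\nu_x$. Let $r$ be the diagonal matrix whose entry at $(a,j)$ is $r_{x,j}=1/\lambda_{x,j}$, where $x$ is the site of the flavour $a$. With independent infinite arrays $W_\ell$ of independent standard complex Gaussians, put

$$
\mathcal G=\sum_\ell M_\ell\otimes W_\ell,\qquad
f_\infty=\lim_{L\to\infty}\det\big(1+\sqrt r\,\mathcal G\big)_{j\le L}. \tag{11}
$$

We shall show that this limit exists in probability.

**Theorem 2.** *Let $S$ be a ferromagnetic action and $s>0$. For every regularisation,*

$$
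\mathcal Z_s(v_A)\longrightarrow\mathcal Z_s[S]:=\mathbb E\,|f_\infty|^{2s},\qquad\nu_x=k_xs. \tag{12}
$$

*The limit depends only on the function $S$. It equals $\int_{\mathcal U_n}e^SdU$ at $s=n$ and is real analytic on $s>0$. The function $\mathcal Z_s[S]^{1/s}$ is nonincreasing in $s$ and lies between $1$ and $\exp\sum_\ell\|M_\ell\|_{HS}^2$. Adding an edge does not decrease it.*

In particular, $\ln\mathcal Z_s$ is superadditive over disjoint sets of sites. Fekete's lemma then gives the following.

**Corollary.** *For a translation invariant ferromagnetic action on $\mathbb Z^D$ with finitely many edges at each site, $|\Lambda|^{-1}\ln\mathcal Z_s$ converges along cubes with free boundary conditions, for every real $s>0$.*

***Spectral correlations.***—Consider the Hamiltonian

$$
\mathcal H=\bigoplus_{x\in\Lambda}G_x+B,\qquad G_x\in{\rm GinUE}_N\ \text{independent}. \tag{13}
$$

The hopping matrix $B$ is deterministic, and we assume

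$$
B_{xx}=0,\qquad \|B\|=o(\sqrt N),\qquad N^{-1}{\rm tr}\,B_{xy}B_{xy}^\dagger\to\beta_{xy}<\infty. \tag{14}
$$

For $z_1,\dots,z_k\in\mathbb C$, take $k_x=k$ and

$$
S_z(U)=\sum_{x\ne y}\beta_{xy}\,{\rm tr}\,U_y^\dagger U_x+\sum_x{\rm tr}\,(U_x^\dagger\bar z\,U_xz). \tag{15}
$$

**Theorem 3.** *Assume (14). For every $k\ge1$, fixed $z_1,\dots,z_k$ and real $s>0$,*

$$
\lim_{N\to\infty}\frac{\mathbb E\prod_a|\det(\mathcal H-z_a)|^{2s}}{\prod_x\mathbb E|\det G_x|^{2ks}}=\mathcal Z_s[S_z]. \tag{16}
$$

*Furthermore, as distributions on $\mathbb C^k$,*

$$
\lim_{N\to\infty}\mathbb E\prod_{a=1}^k{\rm tr}\,\delta^2(z_a-\mathcal H)
=\lim_{s\downarrow0}\frac1{(\pi s)^k}\prod_{a=1}^k\frac{\partial^2}{\partial z_a\partial\bar z_a}\,\mathcal Z_s[S_z], \tag{17}
$$

*and both limits exist.*

Here ${\rm tr}\,\delta^2(z-\mathcal H)$ is the counting measure of the eigenvalues.

## III. Replica field theory at real rank

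### A. The Ward identity and its solution

***Closing the identity.***—At one site, let $\nu=k_xn$ and let $c_{pi}$, $p\le\nu$, $i\le2N$, be the annihilation operators. The two commuting groups act on replicated states with generators

$$
J_{pp'}=\sum_ic_{pi}^\dagger c_{p'i}-N\delta_{pp'},\qquad
T_{ij}=\sum_pc_{pi}^\dagger c_{pj}-\frac\nu2\delta_{ij}.
$$

After normal ordering, the quartic and quadratic terms cancel in the sum of the two Casimir operators, which leaves

$$
\sum_{p,p'}J_{pp'}J_{p'p}+\sum_{i,j}T_{ij}T_{ji}=N\nu\Big(N+\frac\nu2\Big).
$$

Sum this over the sites and insert it into (2). The first term gives $-\Delta_Uw_v$ and the second gives $\mathcal Lw_v$. This proves (5). Hence the Haar integral satisfies (a) and (b) with $s=n$.

***Uniqueness.***—Let $u$ satisfy (a) and (b), and fix $v$. By (a), $u(gv)$ depends only on the tuple of positive matrices $P=g^\dagger g$. The curves $g^\dagger e^{t\tau_\alpha}g$ are orthonormal geodesics for the metric $\sum_x{\rm tr}\,(P_x^{-1}dP_x)^2$. Thus $\mathcal L$ is the Laplace–Beltrami operator in $P$.

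For $q\in\mathbb R^{2N|\Lambda|}$, viewed as a tuple of diagonal matrices, put

$$
\psi(q)=\int_{\mathcal K}u(e^{q/2}\kappa v)\,d\kappa,\qquad
\delta(q)=\prod_x\prod_{i<j}2\sinh\frac{q_{x,i}-q_{x,j}}2,\qquad
\rho_{x,i}=N+\tfrac12-i.
$$

The radial part of the Laplace–Beltrami operator is $\delta^{-1}(\Delta_q-|\rho|^2)\delta$; see Ref. [16], Ch. II, §3.

The matrix $e^q$ multiplies each occupation number state by $e^{\mu\cdot q}$, where $\mu_{x,i}+k_x/2$ is the number of particles in orbital $i$ at site $x$. So $|\mu_{x,i}|\le k_x/2$, and $\Omega$ is the only state of weight $\varpi_{x,i}=\frac12k_x\,{\rm sgn}\,\rho_{x,i}$. With $\gamma=\rho+s\varpi$,

$$
c_s=|\gamma|^2-|\rho|^2,\qquad |\rho+s\mu|<|\gamma|\quad\text{for }\mu\ne\varpi. \tag{18}
$$

The function $h=\delta\psi$ therefore solves $\Delta_qh=|\gamma|^2h$. It is antisymmetric under permutations at each site and grows at most exponentially. Consequently $h=Q_th$ for all $t>0$, where $Q_t=e^{t(\Delta_q-|\gamma|^2)}$ is given by Gaussian convolution.

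Write a vector as $v'=\zeta\Omega+v^\perp$. Continuity and homogeneity give, for each $\varepsilon>0$,

$$
\big|u(v')-|\zeta|^{2s}\big|\le\varepsilon|\zeta|^{2s}+C_\varepsilon\|v^\perp\|^{2s}.
$$

With $b_0=\int|\langle\Omega,\kappa v\rangle|^{2s}d\kappa$, this implies

$$
|\psi(q)-b_0e^{s\varpi\cdot q}|\le\varepsilon b_0e^{s\varpi\cdot q}+C'_\varepsilon\sum_{\mu\ne\varpi}e^{s\mu\cdot q}. \tag{19}
$$

Let $\mathcal C$ be the chamber in which $q_{x,1}>\dots>q_{x,2N}$ at all sites. There

$$
\delta=e^{\rho\cdot q}\prod_x\prod_{i<j}\big(1-e^{q_{x,j}-q_{x,i}}\big),
$$

and the double product lies between $0$ and $1$. Multiply (19) by $1_{\mathcal C}\delta$, apply $Q_t$, and let $t\to\infty$. The terms with $\mu\neq\varpi$ vanish by (18).

In the main term, the factor $e^{\gamma\cdot q}$ moves the centre of the Gaussian to $q+2t\gamma$. Its width is $O(\sqrt t)$ and $\gamma$ lies inside $\mathcal C$, so the indicator and the double product both tend to one in probability. As $\varepsilon$ is arbitrary,

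$$
Q_t(1_{\mathcal C}h)(q)\to b_0e^{\gamma\cdot q}\qquad\text{for every }q.
$$

Summing over the chambers with signs yields $h=b_0\prod_x\det[e^{\gamma_{x,i}q_{x,j}}]$. Since $\delta=\prod_x\det[e^{\rho_{x,i}q_{x,j}}]$, the limit $q\to0$ gives

$$
u(v)=b_0\prod_x\prod_{i<j}\frac{\gamma_{x,i}-\gamma_{x,j}}{\rho_{x,i}-\rho_{x,j}}.
$$

This is (6). In particular, (2) and (6) agree at the integers.

***Existence.***—For real $s>0$, the function (6) is continuous, homogeneous and $\mathcal K$-invariant. It is also holomorphic on ${\rm Re}\,s>0$. For bounded $v$ it is bounded there by a polynomial in $|s|$ times $C^{{\rm Re}\,s}$.

Carlson's theorem says that a function with such a bound vanishes identically if it vanishes at the positive integers. Apply it to $\mathcal Z_s(\Omega)-1$ and to

$$
\int\mathcal Z_s(P^{1/2}v)\,(\Delta_P-c_s)\chi(P)\,d{\rm vol}(P),
$$

where $\chi$ is a test function. We obtain (a), and the equation in (b) in the weak sense. Elliptic regularity gives smoothness.

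***The two inequalities.***—We use a comparison principle. Let $X\ni\Omega$ be a closed cone invariant under all $g$. Let $\phi$ be continuous and positive on $X\setminus\{0\}$ and $C^2$ along orbits. Suppose that it obeys (a) with parameter $t>0$, and that $\mathcal L\phi\le c_t\phi$. Then $\mathcal Z_t\le\phi$ on $X$.

To see this, let $\theta=\max\mathcal Z_t/\phi\ge1$ be attained at $v_*$. The nonnegative supersolution $\theta\phi-\mathcal Z_t$ vanishes at $v_*$. By the strong minimum principle, it vanishes on the whole orbit of $v_*$. Choose $\kappa$ with $\langle\Omega,\kappa v_*\rangle\ne0$. The line through $e^{m\varpi}\kappa v_*$ tends to that through $\Omega$ as $m\to\infty$, and hence $\theta=1$.

For monotonicity, let $X$ be the linear span of $\mathcal K\Omega$. Formula (6) depends only on the projection of $v$ to $X$, and is positive on $X\setminus\{0\}$. The generator $T(\tau)$ of $e^{t\tau}$ on $\mathcal F$ satisfies $\|T(\tau)\|\le|\varpi|\,\|\tau\|_{HS}$.

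By (6), the function $\ln\mathcal Z_s(e^{\zeta T(\tau)/2}v)$ is subharmonic in $\zeta$ and independent of ${\rm Im}\,\zeta$, so it is convex. It is also at most $C+s\|T(\tau)\|\,|{\rm Re}\,\zeta|$. Its slope is therefore bounded by $s\|T(\tau)\|$, that is, $|\nabla\ln\mathcal Z_s|\le s|\varpi|$. For $t>s$ and $\phi=\mathcal Z_s^{t/s}$, this gives

$$
\frac{\mathcal L\phi}\phi\le\frac ts\,c_s+t(t-s)|\varpi|^2=c_t,
$$

and the comparison principle applies.

Finally, let $X$ be the cone of Slater determinants and $\phi=\|v\|^{2s}$. At a unit vector,

$$
\mathcal L\phi=s\sum_\alpha{\rm Var}\,T(\tau_\alpha)+s^2\sum_\alpha\langle T(\tau_\alpha)\rangle^2.
$$

The last sum is at most $|\varpi|^2$. Let $p_x$ be the $k_x\times k_x$ matrix obtained by tracing the projector onto the occupied subspace over the orbitals at $x$. Wick's theorem evaluates the first sum as $\sum_x{\rm tr}\,(2Np_x-p_x^2)\le KN^2$. Thus $\mathcal L\phi\le c_s\phi$, and Theorem 1 is proved. $\square$

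### B. Removing the regularisation

***Two ensembles with one hard edge.***—Along with (7) we treat the ensemble

$$
Y_x=\sqrt N\,G_x^{-1},\qquad G_x\sim|\det G_x|^{2\nu_x}e^{-{\rm tr}\,G_xG_x^\dagger}dG_x. \tag{20}
$$

For now the $\nu_x\ge0$ are arbitrary. Constants below are independent of $N$, and are uniform while the $\nu_x$ and $\|A\|_{HS}$ stay bounded.

Both ensembles are bi-unitarily invariant. Hence

$$
Y_x=\xi_x\,{\rm diag}(\sqrt{r_{x,j}})\,\eta_x^\dagger,\qquad r_{x,1}\ge r_{x,2}\ge\cdots,
$$

where the $\xi_x/\sqrt N$ and $\eta_x/\sqrt N$ are Haar unitaries, independent of each other and of $r$. We set $r_{x,j}=0$ for $j>N$. With $\xi=\bigoplus_x1_{k_x}\otimes\xi_x$ and likewise $\eta$,

$$
f:=\det(1+AY)=\det(1+\sqrt r\,\mathcal G),\qquad\mathcal G=\eta^\dagger A\,\xi. \tag{21}
$$

At each site the numbers $\lambda_j=1/r_j$ have density proportional to

$$
\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^\nu\,\omega_N(\lambda_j). \tag{22}
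$$

Here $\omega_N=(1+\lambda/N^2)^{-2N-\nu}$ for (7), and $\omega_N=e^{-\lambda/N}$ for (20). The first is a Jacobi ensemble in the variable $\lambda/(N^2+\lambda)$, and the second is a Laguerre ensemble.

We use their classical hard edge limit [20,21]: if $N\to\infty$ and $\nu$ converges, any fixed number of the smallest $\lambda_j$ converge in law to the first points of the Bessel process with the limiting index. We also need the following estimate, proved in Appendix A.

**Lemma 1.** *There is $C_0$ such that $\Xi_x=\prod_j\max(1,j^2r_{x,j}/C_0)$ satisfies $\mathbb E\,\Xi_x^{\nu_x+1/2}\le C$ in both ensembles.*

***Uniform bounds on the determinant.***—Put $\Xi=\prod_x\Xi_x^{k_x}$. Expanding in principal minors gives $f=\sum_{d\ge0}f_d$, where

$$
f_d=\sum_{|I|=d}\sqrt{r^I}\,\det\mathcal G_I,
$$

and $r^I$ is the product of the entries of $r$ over the index set $I$. Let $f^L$ be obtained from $f$ by setting $r_{x,j}=0$ for $j>L$. Norms $L^p$ are taken conditionally on $r$.

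**Lemma 2.** *For each integer $n\ge1$ and all $d,L\ge1$,*

$$
\|f_d\|_{L^{2n}}^2\le\Xi\,(C_n/d)^d,\qquad\|f-f^L\|_{L^2}^2\le C\,\Xi^2/L. \tag{23}
$$

*Proof.* Let $\xi'$ consist of at most $d$ columns of some $\xi_x$. For a unit vector $e$, the variable $\|e^\dagger\xi'\|^2/N$ has a beta law, and so $\|e^\dagger\xi'\|^2$ has $L^m$ norm at most $d+m$. By the singular value decomposition and Minkowski's inequality, $\|M\xi'\|_{HS}^2$ has $L^m$ norm at most $(d+m)\|M\|_{HS}^2$ for any fixed $M$.

Apply this to each block of $A$, first in $\xi$ and then in $\eta$, with $m=nd$. For $|I|=d$ it bounds the $L^{nd}$ norm of $\|\mathcal G_I\|_{HS}^2$ by $(n+1)^2d^2\|A\|_{HS}^2$. Since $|\det\mathcal G_I|^2\le(\|\mathcal G_I\|_{HS}^2/d)^d$,

$$
\|\det\mathcal G_I\|_{L^{2n}}^2\le(C_nd)^d. \tag{24}
$$

Multiplying the columns of the $\xi_x$ by independent uniform phases preserves the law of $\mathcal G$. It multiplies $\det\mathcal G_I$ by a monomial of degree $d$ in the phases. At most $K^d$ sets $I$ share a monomial.

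A homogeneous polynomial $p$ of degree $d$ in such phases obeys $\|p\|_{2n}^2\le n^d\|p\|_2^2$. This follows from the Cauchy–Schwarz inequality, because a monomial of $p^n$ arises in at most $n^{nd}$ ways. Together with (24) and Minkowski's inequality, it gives, for any coefficients $\alpha_I$,

$$
\Big\|\sum_{|I|=d}\alpha_I\det\mathcal G_I\Big\|_{L^{2n}}^2\le(C_nd)^d\sum_{|I|=d}|\alpha_I|^2. \tag{25}
$$

Now let $e_d=\sum_{|I|=d}r^I$. For $t>0$,

$$
\sum_dt^de_d=\prod_{x,j}(1+tr_{x,j})^{k_x}\le\Xi\prod_j(1+C_0t/j^2)^K\le\Xi\,e^{\pi K\sqrt{C_0t}}.
$$

The choice $t=d^2$ gives $e_d\le\Xi\,(C/d^2)^d$. With (25), this is the first bound.

The sum of $r^I$ over those $I$ of size $d$ that contain an index $j>L$ is at most $(KC_0\Xi/L)\,e_{d-1}$. Applying (25) and summing the norms over $d$ gives the second bound. $\square$

***The limit.***—Fix $L$. The first $L$ columns of $\xi_x$ can be written as $X(X^\dagger X/N)^{-1/2}$, with $X$ an $N\times L$ standard Gaussian matrix. The second factor tends to the identity. The same holds for $\eta_x$. To find the limit of the block $j\le L$ of $\mathcal G$, we may therefore take these columns to be Gaussian.

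Given $\xi$, that block is then a circular Gaussian array. The entries $(a,i;b,j)$ and $(a',i';b',j')$ are uncorrelated unless $i=i'$ and $a,a'$ share a site. In that case their covariance is

$$
\xi_{y',j'}^\dagger A_{a'b'}^\dagger A_{ab}\,\xi_{y,j},
$$

where $y,y'$ are the sites of $b,b'$. This variable has mean $\delta_{yy'}\delta_{jj'}\,{\rm tr}\,(A_{ab}A_{a'b'}^\dagger)$ and variance at most $\|A\|^2\|A\|_{HS}^2\to0$. By (9), every finite block of $\mathcal G$ converges in law to that of the array in (11).

Fatou's lemma carries Lemma 1 and (24) over to the limiting variables. The limiting array has the same phase invariance, so (23) and (25) hold for it too. Thus $f_\infty$ exists. For fixed $L$, the variable $f^L$ converges in law to the truncation in (11). By (23), the truncation error tends to zero in probability, uniformly in $N$. It follows that $f\to f_\infty$ in law, in both ensembles.

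Now take $\nu_x=k_xs$. The two lemmas give

$$
\mathbb E|f|^{2s+1/K}\le C\,\mathbb E\,\Xi^{s+1/(2K)}\le C, \tag{26}
$$

and the same bound holds for all truncations. Hence $\mathbb E|f|^{2s}\to\mathbb E|f_\infty|^{2s}$ in both ensembles. By (7), this proves (12).

***Properties of the limit.***—The integer values follow from $w_{v_A}\to e^S$. Monotonicity in $s$ is inherited from Theorem 1. So is the upper bound, because $\|v_A\|^2=\det(1+A^\dagger A)\le e^{\|A\|_{HS}^2}$.

Replace one $W_\ell$ by $\zeta W_\ell$. Each truncation of $|f_\infty|^{2s}$ is subharmonic in $\zeta$, and its law is the same for all $|\zeta|=1$. Deleting an edge therefore cannot increase $\mathcal Z_s$. Deleting all edges gives the lower bound.

It remains to show that the way $S$ is written in (8) does not matter. Consider a loop $M$ at $x$, and put $c={\rm tr}\,M/k_x$. In the regularisation (10), rotate each of its $m$ pairs of orbitals at $x$ by

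$$
(1+|c|^2/m)^{-1/2}\begin{pmatrix}1&\bar c/\sqrt m\\-c/\sqrt m&1\end{pmatrix}.
$$

This element of $\mathcal K$ replaces $M$ by $(M-c)(1+\bar cM/m)^{-1}$. It also multiplies $v_A$ by $\det(1+\bar cM/m)^m(1+|c|^2/m)^{-mk_x/2}$. In the limit, replacing $M$ by $M-c$ divides $\mathcal Z_s$ by $e^{sk_x|c|^2}$. It also subtracts $nk_x|c|^2$ from $S$.

We may thus assume that all loops are traceless. For $n=1$, the terms of (8) belonging to different ordered pairs $(x,y)$ are then matrix coefficients of inequivalent nontrivial irreducible representations of $\mathcal U_1$. By Schur orthogonality, the original action determines both the subtracted constant and the right-hand sides of (9). These determine the law of (11).

Analyticity is proved in Appendix B. This completes the proof of Theorem 2. $\square$

### C. The replica limit

***Fractional moments.***—By (14), the operators

$$
A=N^{-1/2}\big(1_k\otimes B-{\rm diag}(z_1,\dots,z_k)\otimes1\big)
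$$

form a regularisation of $S_z$. Put $F_N(z)=\det(\mathcal H-z)/\prod_x\det G_x$. Then $\prod_aF_N(z_a)=\det(1+AY)$ with $Y_x=\sqrt NG_x^{-1}$. The ratio in (16) is therefore $\mathbb E|f|^{2s}$ in the ensemble (20) with $\nu_x=ks$, and (16) follows from Sec. III B. By (26), this ratio is bounded uniformly in $N$ and locally uniformly in the $z_a$.

***Logarithmic moments.***—Each $F_N(z)$ is itself a determinant (21), with one flavour per site. Consider its expansion $\chi(\zeta)=\sum_d\zeta^df_d$, and put $\Theta=\sum_d4^d|f_d|$. Lemmas 1 and 2 give $\mathbb E\,\Theta\le C$.

Since $\chi(0)=1$, Jensen's formula allows at most $\log_2\Theta$ zeros in $|\zeta|\le2$. In that disc, $\ln\Theta-\ln|\chi|$ is the sum of their Green functions and a nonnegative harmonic function. By Harnack's inequality, the latter is at most $3\ln\Theta$ on the unit circle. The $L^p$ norm of $\ln|\chi|$ on that circle is thus at most $C_p\ln\Theta$.

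Every $\chi(e^{i\theta})$ has the law of $F_N(z)$. Hence, for all $p<\infty$,

$$
\mathbb E|F_N(z)|\le C,\qquad\mathbb E\big|\ln|F_N(z)|\big|^p\le C_p, \tag{27}
$$

uniformly in $N$, for bounded $z$ and $\nu_x$.

***Interchanging the limits.***—Take $\varphi\in C_c^\infty(\mathbb C^k)$. Put $l_s(\zeta)=(|\zeta|^{2s}-1)/s$ and $l_0(\zeta)=\ln|\zeta|^2$. With the expectation taken in (20) at $\nu_x=ks$, define

$$
m_N(s)=\int\Big(\prod_a\partial_{z_a}\partial_{\bar z_a}\varphi\Big)\,\mathbb E\prod_al_s\big(F_N(z_a)\big)\,d^{2k}z.
$$

Since $\partial_z\partial_{\bar z}\ln|z|^2=\pi\delta^2(z)$, the number $\pi^{-k}m_N(0)$ is the finite-$N$ left-hand side of (17), tested against $\varphi$.

For $s>0$, expand the product. Every term that omits some $z_a$ integrates to zero. By (16) and dominated convergence, $m_N(s)$ tends to

$$
m(s)=s^{-k}\int\mathcal Z_s[S_z]\prod_a\partial_{z_a}\partial_{\bar z_a}\varphi\;d^{2k}z.
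$$

Now let $s_N\ge0$ be any sequence tending to zero. The argument of Sec. III B gives joint convergence in law of the $F_N(z_a)$, because the finite blocks of their arrays converge jointly. The limit has Bessel indices zero, whatever the sequence, and by (27) its components are almost surely nonzero.

Since $|l_s(\zeta)|\le|l_0(\zeta)|\max(1,|\zeta|^{2s})$, the bounds (27) also give uniform integrability. Thus $m_N(s_N)$ has a limit $m_*$ that does not depend on the sequence. The choice $s_N=0$ gives $m_N(0)\to m_*$. Given $s_j\downarrow0$, choose increasing $N_j$ with $|m_{N_j}(s_j)-m(s_j)|<1/j$; then $m(s_j)\to m_*$ as well. This proves (17) and Theorem 3. $\square$

## IV. Discussion

The method of Refs. [7,8] consists of finding an equation in which the replica number is a parameter, and then choosing its regular solution. Theorem 1 shows that such a prescription can be made rigorous without any integrable hierarchy. The equation expresses the invariance of the Haar measure, and continuity on the space of weights selects its solution. No bosonic partition function is used.

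The theorems also give a recipe that involves compact integrals only. One replaces $e^S$ by (10) and integrates over $\mathcal U_n$. One then continues to real $s$, by the Ward identity or by Carlson's theorem, and lets $m\to\infty$. In the result (12), the rank of each unitary group has become the index of a Bessel process. For one site and $k=2$, Theorem 3 and Ginibre's formula show that the replica limit is

$$
\pi^{-1}\delta^2(z_1-z_2)+\pi^{-2}\big(1-e^{-|z_1-z_2|^2}\big),
$$

in agreement with the Painlevé calculation of Ref. [8].

The scope of the results is limited in three ways.

- For exponential actions, uniqueness means that the solution of the Ward identity has the same limit along all regularisations (9). We have not characterised $\mathcal Z_s[S]$ by a growth condition in $s$, nor derived a Painlevé equation for it.
- Interacting weights are treated at fixed $N$ only.
- Theorem 3 concerns finite graphs and spectral parameters of order one. The spectral edge, the other symmetry classes and correlations in infinite volume are not covered.

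## Appendix A: A uniform estimate at the hard edge

We prove Lemma 1 by the method used for small singular values in Ref. [22]. We drop the site index.

Order the points in (22) increasingly, and let $J\le N$. For $j\le J<i$, use $(\lambda_i-\lambda_j)^2\le\lambda_i^2$ and $\omega_N(\lambda_j)\le1$. Then integrate the last $N-J$ points over all ordered positive values, by the Laguerre or Selberg integral [21]. The density of the first $J$ points is thereby bounded by

$$
C_{N,J}\prod_{i<j\le J}(\lambda_i-\lambda_j)^2\prod_{j\le J}\lambda_j^\nu, \tag{A1}
$$

where

$$
C_{N,J}=\Bigg[N^{-J(J+\nu)}\prod_{j=0}^{J-1}\frac{\Gamma(N+\nu+1+j)}{\Gamma(N-J+1+j)}\Bigg]^{\theta}\ \prod_{j=0}^{2J-1}\frac1{\Gamma(\nu+1+j)}.
$$

Here $\theta=2$ for (7) and $\theta=1$ for (20).

Each ratio of gamma functions is at most $(2N+\nu)^{J+\nu}$. The inequality $\Gamma(1+y)\ge(y/e)^y$ and convexity of $y\ln y$ bound the last product by $(C/J^2)^{J(J+\nu)}$. Integrating (A1) gives $\mathbb P(\lambda_J\le y)\le C_{N,J}\,y^{J(J+\nu)}$. For a suitable $C_0$, the factors $X_j=\max(1,j^2r_j/C_0)$ therefore obey

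$$
\mathbb P(X_j>t)\le t^{-j^2},\qquad t\ge1. \tag{A2}
$$

Fix $J$. The weights $\theta_j=j^{-2}/\sum_{i>J}i^{-2}$, $j>J$, sum to one and are at least $J/j^2$. Jensen's inequality and (A2) give

$$
\mathbb E\prod_{j>J}X_j^{J/2}\le\sum_{j>J}\theta_j\,\mathbb EX_j^{J/(2\theta_j)}\le2.
$$

For the first $J$ factors and $p=\nu+\frac34$,

$$
\prod_{j\le J}X_j^p\le C_J\Big(1+\sum_{m\le\min(J,N)}1_{\{\lambda_m\le1\}}\prod_{j\le m}\lambda_j^{-p}\Big).
$$

The right-hand side has bounded expectation, by (A1) applied with $m$ points. Hölder's inequality, with $J$ large enough, now bounds $\mathbb E\prod_jX_j^{\nu+1/2}$. $\square$

## Appendix B: Analyticity in the replica number

Let $\mathcal G$ be the Gaussian array in (11). Let $r$ come independently from the ensemble (7) of size $N$, with $\nu_x=k_xs$. Put

$$
I_N(s)=\mathbb E|\det(1+\sqrt r\,\mathcal G)|^{2s}.
$$

By Sec. III B, $I_N(s)\to\mathcal Z_s[S]$, and the $I_N$ are uniformly bounded on compact subsets of $(0,\infty)$.

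(i) *Growth off the real axis.* By (6), the mean of $\det(1+YY^\dagger)^{-\nu}$ in the spherical ensemble is $1/d_N(\nu)$. So $I_N(s)$ is $\prod_xd_N(k_xs)$ times the $s$-th moment of a nonnegative variable whose law does not depend on $s$. It is therefore holomorphic on ${\rm Re}\,s>0$. Since $\sum_{i,j\le N}(i+j-1)^{-2}\le\ln(2eN)$,

$$
|I_N(\sigma+it)|\le I_N(\sigma)\prod_x\frac{|d_N(k_x\sigma+ik_xt)|}{d_N(k_x\sigma)}\le I_N(\sigma)\,(2eN)^{K^2t^2/2}. \tag{B1}
$$

(ii) *A rate on the real axis.* Integrating one row out of the density $\det(1+YY^\dagger)^{-\alpha}$ lowers $\alpha$ by one, and the same holds for a column. Hence the $N\times N$ corner of a matrix from (7) of size $2N$ has the law (7) of size $N$, with the same $\nu$ [17].

Let $r$ and $r'$ belong to the matrix and to its corner. At each site, the $\sqrt{r'_j}$ are the singular values of $\xi'\sqrt r\,\eta'^\dagger$. Here $\xi'$ and $\eta'$ are $\sqrt2$ times the first $N$ rows of independent Haar unitaries of size $2N$.

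The entries of $\xi'^\dagger\xi'-1$ have mean square $O(1/N)$. So the first $L$ columns of $\xi'$ lie within mean square Hilbert–Schmidt distance $CL^2/N$ of an isometry, and the same holds for $\eta'$. The remaining columns contribute at most $2(\sum_{j>L}r_j)^{1/2}$ in Hilbert–Schmidt norm. Singular values are $1$-Lipschitz from that norm to $\ell^2$. With $L=\lceil N^{1/3}\rceil$, we obtain

$$
\mathbb E[D\mid r]\le C\,\Xi\,N^{-1/3},\qquad D=\sum_{x,j}\Big(\sqrt{r_{x,j}}-\sqrt{r'_{x,j}}\Big)^2.
$$

Let $f$ and $f'$ be the two determinants, built with the same $\mathcal G$. Telescoping the products gives

$$
\sum_{|I|=d}\big(\sqrt{r^I}-\sqrt{r'^I}\big)^2\le dKD\;e_{d-1}\big(\max(r,r')\big).
$$

By (25) and the bound on $e_d$, it follows that $\mathbb E[\,|f-f'|^2\mid r,r']\le C\,\Xi\,\Xi'D$.

Lemma 1 and Markov's inequality now give $\mathbb P(|f-f'|>N^{-c})\le CN^{-c}$ for some $c>0$. On this exceptional event we use (26) and Hölder's inequality. Off it, $\big||f|^{2s}-|f'|^{2s}\big|\le CN^{-c\min(1,2s)}(1+|f|^{2s})$. Consequently

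$$
|I_{2N}(s)-I_N(s)|\le CN^{-c'}, \tag{B2}
$$

with $C$ and $c'>0$ uniform on compact subsets of $(0,\infty)$.

(iii) *Conclusion.* Fix $s_0>0$, and consider the upper and lower halves of the disc $|s-s_0|\le s_0/2$. The difference $I_{2N}-I_N$ obeys (B2) on the diameter. By (B1), it is $O(N^C)$ on the arcs. The two-constants theorem bounds it by $CN^{-c'/2}$ in a fixed complex neighbourhood of $s_0$. The sequence $I_{2^m}$ converges uniformly there, and so $\mathcal Z_s[S]$ is analytic at $s_0$. $\square$

## References

1. S. M. Nishigaki and A. Kamenev, Replica treatment of non-Hermitian disordered Hamiltonians, J. Phys. A **35**, 4571 (2002).
2. A. Deaño and N. Simm, Characteristic polynomials of complex random matrices and Painlevé transcendents, arXiv:1909.06334.
3. J. J. M. Verbaarschot and M. R. Zirnbauer, Critique of the replica trick, J. Phys. A **18**, 1093 (1985).
4. M. R. Zirnbauer, Another critique of the replica trick, arXiv:cond-mat/9903338.
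5. G. Parisi, Two spaces looking for a geometer, Bull. Symbolic Logic **9**, 181 (2003).
6. A. Kamenev and M. Mézard, Wigner–Dyson statistics from the replica method, J. Phys. A **32**, 4373 (1999).
7. E. Kanzieper, Replica field theories, Painlevé transcendents and exact correlation functions, Phys. Rev. Lett. **89**, 250201 (2002).
8. E. Kanzieper, Exact replica treatment of non-Hermitean complex random matrices, in *Frontiers in Field Theory*, edited by O. Kovras (Nova Science, New York, 2004), Ch. 3.
9. K. Splittorff and J. J. M. Verbaarschot, Replica limit of the Toda lattice equation, Phys. Rev. Lett. **90**, 041601 (2003).
10. G. Cipolloni and B. Landon, Gaussian multiplicative chaos for i.i.d. matrices, arXiv:2605.29962.
11. Y. Han, Poisson and Ginibre statistics for non-Hermitian Gaussian block band matrices, arXiv:2612.04018.
12. D. J. Binder and S. Rychkov, Deligne categories in lattice models and quantum field theory, or making sense of $O(N)$ symmetry with non-integer $N$, JHEP **04**, 117 (2020).
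13. Y. V. Fyodorov, Microscopic parametric correlations and spectral rigidity in the non-Hermitian threefold way, arXiv:2609.13434.
14. R. Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, Israel Math. Conf. Proc. **8**, 1 (1995).
15. M. R. Zirnbauer, Supersymmetry for systems with unitary disorder: circular ensembles, J. Phys. A **29**, 7113 (1996).
16. S. Helgason, *Groups and Geometric Analysis* (Academic Press, Orlando, 1984).
17. D. Pickrell, Measures on infinite dimensional Grassmann manifolds, J. Funct. Anal. **70**, 323 (1987).
18. A. I. Bufetov, Infinite determinantal measures and the ergodic decomposition of infinite Pickrell measures, I–III, Izv. Math. **79** (2015) and **80** (2016).
19. E. H. Lieb and J. P. Solovej, Proof of an entropy conjecture for Bloch coherent spin states and its generalizations, Acta Math. **212**, 379 (2014).
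20. C. A. Tracy and H. Widom, Level spacing distributions and the Bessel kernel, Commun. Math. Phys. **161**, 289 (1994).
21. P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chs. 4 and 7.
22. S. J. Szarek, Condition numbers of random matrices, J. Complexity **7**, 131 (1991).
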